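# Linear Thompson Sampling Can Be Minimax Optimal at Every Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for Thompson sampling (TS) in linear bandits control a sum over rounds, and they allow any given round to be bad. We show that a variant of TS controls each round separately, at the minimax rate. On any compact arm set in $\mathbb R^d$, convex or not, with high probability the arm pulled at every round $t\le T$ is $\widetilde O(d/\sqrt t)$-optimal. The algorithm solves at most one linear optimization problem over the arm set per round. The best earlier oracle-based guarantee of this kind was $\widetilde O(d^{3/2}/\sqrt t)$ and used arm elimination. The proof tracks the sensitivity of the optimal value to the perturbation, and it rests on giving the perturbation a random radius. The same idea gives round-by-round frequentist bounds on the expected regret of standard linear TS.

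## 1 Introduction

In a linear bandit, a learner repeatedly chooses an arm $x\in\mathcal X\subset\mathbb R^d$ and observes a noisy reward with mean $x^\top\theta^\star$. The arm set is often huge, as with the paths or matchings of a graph, and can be accessed only by maximizing a linear function over it. Thompson sampling (Thompson, 1933) suits this situation: it perturbs an estimate of $\theta^\star$, solves one such problem, and pulls the solution.

Abeille and Lazaric (2017) explain the success of TS through the optimal value $J(\theta)=\max_x x^\top\theta$. The estimate needs to be accurate only in the directions to which $J$ is sensitive. In an experiment on the disc, they observe that the variation of $J$ over the sampling ellipsoid decays like $1/\sqrt t$. Their theorem says less. It bounds only the cumulative regret, and it exceeds the minimax rate by a factor $\sqrt d$. We ask whether a sampling algorithm can guarantee that *each arm it pulls* is as good as the minimax rate allows. This is the relevant guarantee when each round serves a different patient or user.

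**Related literature.** Linear TS with inflated perturbations has regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017), while the minimax rate is $d\sqrt T$ up to logarithms (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The inflation cannot simply be dropped (Hamidi and Bayati, 2020), although it is unnecessary on smooth, strongly convex sets (Abeille et al., 2025). On the sphere, the growth of the design matrix is also understood (Banerjee et al., 2023; Güçlü et al., 2026).

Gopalan (2026) recently obtained expected regret $O(d\sqrt T)$ with one oracle call per round. His staged algorithm resets the design matrix in each stage, so it returns to poor arms arbitrarily late.

Uniform-PAC bounds (Dann et al., 2017; He et al., 2021) limit the number of poor pulls but not when they occur. Liu et al. (2024) introduced the stronger *uniform last-iterate* guarantee, which bounds the gap at every round. They showed that standard optimistic algorithms do not attain it at a near-optimal rate. For linear bandits with many arms they obtained $\widetilde O(d^{3/2}/\sqrt t)$, using barycentric spanners of the surviving arms. Elimination with G-optimal designs has the right dependence on $d$ (Lattimore and Szepesvári, 2020, Ch. 22; Wang, 2026), but it maximizes quadratic forms. Both methods optimize over the surviving arms. For paths, even linear optimization over that subset is a constrained shortest path problem, which is NP-hard (Garey and Johnson, 1979).

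**Contributions.**

**1)** We give a variant of TS whose every pull has gap $\widetilde O\big(\sqrt{d\min\{d,\log|\mathcal X|\}/t}\big)$, on any compact arm set, with one oracle call per round (Theorem 1). The guarantee adapts to the dimension and the number of the near-optimal arms. It implies high-probability minimax regret, uniform-PAC and gap-dependent bounds.

**2)** For convex arm sets, a simpler algorithm needs no horizon and loses a single logarithm (Theorem 2).

**3)** For standard linear TS on any arm set, the expected gap of every round is $\widetilde O(d^2/\sqrt t)$ with Gaussian perturbations. It is $\widetilde O(d^{3/2}/\sqrt t)$ with another distribution in the class of Abeille and Lazaric (Theorem 3).

We borrow several tools. Freezing the sampling mean in stages, and comparing the estimation error with a Gaussian perturbation through a monotone potential, are due in this context to Gopalan (2026). Measuring errors relative to gaps follows Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Splitting the data to restore independence goes back to Auer (2002). Vaswani et al. (2020) randomize a confidence radius for a different purpose. The main new step is Lemma 3, which shows that arms with large gaps never have to be revisited.

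## 2 Preliminaries

**The setting.** At round $t$ the learner pulls $x_t\in\mathcal X$ and observes $x_t^\top\theta^\star+\xi_t$. For $\theta\in\mathbb R^d$ let
$$x^\star(\theta)\in\arg\max_{x\in\mathcal X}x^\top\theta,\qquad J(\theta)=\max_{x\in\mathcal X}x^\top\theta,\qquad \Delta_\theta(x)=J(\theta)-x^\top\theta .$$
The learner accesses $\mathcal X$ only through the *oracle* $x^\star(\cdot)$, a fixed measurable selection. The *gap* of $x$ is $\Delta(x)=\Delta_{\theta^\star}(x)$, and the regret is $R(T)=\sum_{t\le T}\Delta(x_t)$.

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. Throughout, $\eta\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$. The letter $C$ denotes universal constants that may change from line to line.

**Assumption 1 (Arm set).** $\mathcal X$ is compact and $\|x\|\le1$ on $\mathcal X$.

**Assumption 2 (Bandit parameter).** $\|\theta^\star\|\le S$ for a known $S\ge1$.

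**Assumption 3 (Noise).** Given the past and $x_t$, the noise $\xi_t$ has a law that depends only on $x_t$. Each of these laws is centered and 1-subgaussian, that is, $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all $s\in\mathbb R$.

Assumption 3 is the usual stochastic bandit model. It is stronger than the martingale assumption of Abeille and Lazaric.

**Technical tools.** We use three standard facts.

**Proposition 1** (Anderson, 1955; Borell, 1975).

(i) Let $Z,Z'$ be centered Gaussian vectors with $\mathrm{Cov}(Z')\preceq\mathrm{Cov}(Z)$, and let $f$ be even and convex. Then $\mathbb P(f(Z')>c)\le\mathbb P(f(Z)>c)$ for all $c$.

(ii) If $G$ is $\sigma$-Lipschitz and $\mathbb P(G(\eta)>\mu)\le1/2$, then $\mathbb P(G(\eta)>\mu+\sigma r)\le\mathbb P(\zeta>r)$ for all $r\ge0$.

**Proposition 2.** Let $w_1,\dots,w_n$ have norm at most $B$ and lie in a subspace of dimension $k$. Let $V_1\succeq\lambda I$ and $V_{i+1}=V_i+w_iw_i^\top$. Then
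$$\sum_{i\le n}\log\big(1+\|w_i\|^2_{V_i^{-1}}\big)\le k\log(1+nB^2/\lambda).$$
In particular, at most $k(1+\tau^{-2})\log(1+nB^2/\lambda)$ indices satisfy $\|w_i\|_{V_i^{-1}}>\tau$.

Indeed, the sum equals $\log\det(I+M)$, where $M=V_1^{-1/2}(\sum_i w_iw_i^\top)V_1^{-1/2}$ has rank at most $k$ and norm at most $nB^2/\lambda$. The count uses $\log(1+\tau^2)\ge\tau^2/(1+\tau^2)$.

**Proposition 3.** Let $Y_i\in[0,1]$ be adapted, with conditional means $p_i$ given the past. With probability at least $1-e^{-\ell}$, we have $\sum_{i\le n}p_i\le2\sum_{i\le n}Y_i+2\ell$ for all $n$.

This is Ville's inequality for the supermartingale $\exp\sum_{i\le n}(p_i/2-Y_i)$.

## 3 Linear Thompson Sampling with a Veto

Given a horizon $T$ and $\delta\in(0,1)$, set
$$\ell=\big\lceil2\log_2(2^{10}dST/\delta)\big\rceil,\qquad L=2^{12}\ell^{3/2},\qquad \varepsilon_j=16LS\sqrt d\;2^{-j}.$$

> **Algorithm 1** (stopped after $T$ pulls)
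>
> Set $V=S^{-2}I$ and $b_0=\dots=b_\ell=0$.
>
> For each stage $j=0,\dots,\ell-1$:
>
> 1. Set $\hat\theta_j=V^{-1}b_j$ and $\hat x_j=x^\star(\hat\theta_j)$. Pull $\hat x_j$.
> 2. Repeat until $32\ell^2$ consecutive proposals of this stage have been rejected:
>    - Draw $\rho\sim\mathrm{Unif}[0,L]$ and $\eta$. Set $u=\rho V^{-1/2}\eta$ and propose $x=x^\star(\hat\theta_j+u)$.
>    - Call the proposal *safe* if $(\hat x_j-x)^\top\hat\theta_j\le8\ell\varepsilon_j$, and *useful* if $x^\top u>\varepsilon_j/4$.
>    - If it is both, *accept* it. Pull $x$ for $\ell$ rounds, with rewards $r_1,\dots,r_\ell$. Add $xx^\top$ to $V$, and add $r_ix$ to $b_i$ for $i=1,\dots,\ell$.
>    - Otherwise *reject* it and pull $\hat x_j$ once.
>
> Set $\hat\theta_\ell=V^{-1}b_\ell$ and pull $\hat x_\ell=x^\star(\hat\theta_\ell)$ in all remaining rounds.

Only the rewards of accepted proposals are stored. Each round needs at most one oracle call. It needs $O(d^2)$ further operations if a Cholesky factor of $V$ is maintained.

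There are three main differences from standard TS. The perturbation has a random radius, which oversamples the least-squares error by only a polylogarithmic factor. A proposal is vetoed if its estimated gap is large. Finally, the rewards are split into $\ell$ folds with a common design, and each stage reads a fold that has not been read before.

## 4 Sketch of the proof

We measure the sensitivity of $J$ by the second difference
$$D_\theta(u)=J(\theta+u)+J(\theta-u)-2J(\theta).$$
The invariant is that, at the start of stage $j$, a perturbation satisfies $D_{\theta^\star}(u)\le\varepsilon_j$ with probability at least $3/4$.

*Step 1 (sensitivity and gaps).* If $D_{\theta^\star}(u)\le\varepsilon$, then adding $u$ to $\theta^\star$ changes each gap $\Delta(x)$ by at most $\Delta(x)+\varepsilon$. The noise in an unread fold has not influenced the design, so the error $\hat\theta_j-\theta^\star$ behaves like a perturbation shrunk by a factor $L$. All gaps are therefore known to small relative error, and every safe arm has gap $O(\ell\varepsilon_j)$.

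*Step 2 (halving the sensitivity).* We must pass from $\varepsilon$ to $\varepsilon/2$ while pulling safe arms only. On a convex set one could learn about an unsafe arm by moving slightly toward it. On a discrete set, some directions can never be observed again.

The random radius resolves this. Along a ray, $\varphi(\rho)=D_\theta(\rho z)$ satisfies
$$\rho\varphi'(\rho)=\varphi(\rho)+\Delta_\theta\big(x^\star(\theta+\rho z)\big)+\Delta_\theta\big(x^\star(\theta-\rho z)\big).$$
Wherever the oracle returns an unsafe arm, $\varphi$ is steep, so a random radius rarely places $\varphi$ in the band $(\varepsilon/2,\varepsilon]$. Unsafe arms thus cost only $O(1/\ell)$ in probability per stage, which we can afford $\ell$ times. The rest of the band produces accepted proposals, and a stage ends only when these have become rare.

*Step 3 (length of a stage).* An accepted arm has $\|x\|_{V^{-1}}\gtrsim\varepsilon/(L\sqrt d)$. By Proposition 2 this happens $\widetilde O(d+d^2/\varepsilon^2)$ times.

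## 5 Formal Proof

For $a>0$ let $\mathcal X(a)=\{x\in\mathcal X:\Delta(x)\le a\}$, and define
$$d(a)=\dim\operatorname{span}\mathcal X(a),\qquad m(a)=\min\{d(a),\log|\mathcal X(a)|\},\qquad m=\min\{d,\log|\mathcal X|\}.$$

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies both of the following at all rounds $t\le T$.

(a) If $t\ge C\ell^4d$, then
$$\Delta(x_t)\le C\ell^4\sqrt{\frac{d(m+\ell)}{t}}.$$

(b) If $\Delta(x_t)>1/T$, then
$$t\le C\ell^4d+C\ell^9\sup_{a\ge\Delta(x_t)}\frac{d(a)\,(m(a)+\ell)}{a^2}.$$

Since gaps are at most $2S$, part (a) gives $\Delta(x_t)=\widetilde O\big((d+S\sqrt d)/\sqrt t\big)$ from the first round on. Three further consequences hold on the same event.

- The regret is $\widetilde O(\sqrt{dmT}+dS)$.
- For every $\varepsilon>0$, no arm with gap above $\varepsilon$ is pulled after round $\widetilde O(d+dm/\varepsilon^2)$.
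- If all nonzero gaps are at least $\Delta_{\min}$, the regret is $\widetilde O(dm/\Delta_{\min}+dS)$.

The rate $d/\sqrt t$ is optimal up to logarithms. Indeed, for $T\ge d^2$ every algorithm has expected regret $\Omega(d\sqrt T)$ on the unit ball for some $\|\theta^\star\|\le1$ (Lattimore and Szepesvári, 2020, Thm. 24.2). For the multi-armed bandit $\mathcal X=\{e_1,\dots,e_d\}$, part (b) recovers the familiar time $\widetilde O\big(d+\sum_i\max\{\Delta(e_i),\varepsilon\}^{-2}\big)$.

The proof uses the following two quantities.

**Definition 1.** For $\theta\in\mathbb R^d$, $\varepsilon>0$ and $V\succ0$, with $\rho\sim\mathrm{Unif}[0,L]$, let
$$N_{\theta,\varepsilon}(u)=\max_{x,y\in\mathcal X}\frac{(x-y)^\top u}{\Delta_\theta(x)+\Delta_\theta(y)+\varepsilon},\qquad Q(\theta,\varepsilon,V)=\mathbb P\big(D_\theta(\rho V^{-1/2}\eta)>\varepsilon\big).$$

The function $N_{\theta,\varepsilon}$ is a seminorm. The definition of $J$ gives
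$$D_\theta(u)=\max_{x,y\in\mathcal X}\big\{(x-y)^\top u-\Delta_\theta(x)-\Delta_\theta(y)\big\},\tag{1}$$
with the maximum attained at $x=x^\star(\theta+u)$ and $y=x^\star(\theta-u)$. Hence $D_\theta$ is even, convex and nonnegative, and $D_\theta(u)\le\varepsilon$ if and only if $N_{\theta,\varepsilon}(u)\le1$. Integrating over $\rho$,
$$Q(\theta,\varepsilon,V)=\mathbb E\,\psi\big(N_{\theta,\varepsilon}(V^{-1/2}\eta)\big),\qquad\psi(n)=\Big(1-\frac1{Ln}\Big)_+,\quad\psi(0)=0.\tag{2}$$
By Proposition 1(i),
$$V'\succeq V\quad\Longrightarrow\quad Q(\theta,\varepsilon,V')\le Q(\theta,\varepsilon,V).\tag{3}$$

**Step 1 (Sensitivity and gaps).** An estimate that is accurate in the seminorm can stand in for $\theta^\star$.

**Lemma 1.** Suppose $N_{\theta^\star,\varepsilon}(\theta-\theta^\star)\le\alpha<1/4$, and let $\varepsilon'\in\{\varepsilon,\varepsilon/2\}$. Then

(i) $|\Delta_\theta(x)-\Delta(x)|\le\alpha(\Delta(x)+\varepsilon)$ for all $x\in\mathcal X$;

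(ii) $(1-4\alpha)N_{\theta,\varepsilon'}\le N_{\theta^\star,\varepsilon'}\le(1+4\alpha)N_{\theta,\varepsilon'}$;

(iii) $|Q(\theta,\varepsilon',V)-Q(\theta^\star,\varepsilon',V)|\le4\alpha$ for all $V\succ0$.

*Proof.* We have
$$\Delta_\theta(x)=\max_y\big\{\Delta(x)-\Delta(y)+(y-x)^\top(\theta-\theta^\star)\big\},$$
and the last term is at most $\alpha(\Delta(x)+\Delta(y)+\varepsilon)$ in absolute value. Taking $y=x^\star(\theta^\star)$ gives the lower bound in (i). The upper bound follows from $(\alpha-1)\Delta(y)\le0$.

By (i), the denominators of the two seminorms differ by at most
$$\alpha(\Delta(x)+\Delta(y)+2\varepsilon)\le4\alpha(\Delta(x)+\Delta(y)+\varepsilon').$$
This proves (ii).

In particular, each seminorm is at most $(1-4\alpha)^{-1}$ times the other. Checking the cases $Ln\ge1$ and $Ln<1$ shows that $\psi(n/(1-4\alpha))\le\psi(n)+4\alpha$. Now (iii) follows from (2). ∎

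The next lemma, proved in Appendix A, transfers a bound on the perturbation to the least-squares error. The dimension does not appear in it.

**Lemma 2.** Fix a seminorm $N$ and vectors $w_1,\dots,w_n$. Let $\xi_1,\dots,\xi_n$ be independent, centered and $R$-subgaussian, with $R\ge1$. Put
$$V=S^{-2}I+\sum_iw_iw_i^\top,\qquad\hat\theta=V^{-1}\sum_iw_i(w_i^\top\theta^\star+\xi_i).$$
If $\mu>0$ and $\mathbb P(N(V^{-1/2}\eta)>\mu)\le1/2$, then for every $\ell\ge2$,
$$\mathbb P\big(N(\hat\theta-\theta^\star)>16R\mu\sqrt\ell\big)\le2e^{-\ell}.$$

**Step 2 (Halving the sensitivity).** With $u=\rho V^{-1/2}\eta$ and $x=x^\star(\theta+u)$, the probability of accepting a proposal is
$$q(\theta,\varepsilon,V)=\mathbb P\big(\Delta_\theta(x)\le8\ell\varepsilon\ \text{ and }\ x^\top u>\varepsilon/4\big).$$

**Lemma 3.** For all $\theta$, $\varepsilon$ and $V$,
$$Q(\theta,\varepsilon/2,V)\le Q(\theta,\varepsilon,V)+\frac1{16\ell}+2q(\theta,\varepsilon,V).$$

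*Proof.* We must bound the probability that $\varepsilon/2<D_\theta(u)\le\varepsilon$. Fix $z=V^{-1/2}\eta$, and let
$$\varphi(\rho)=D_\theta(\rho z),\qquad x_\rho=x^\star(\theta+\rho z),\qquad y_\rho=x^\star(\theta-\rho z).$$
The function $\varphi$ is convex, Lipschitz and nondecreasing on $[0,\infty)$. By (1), $(x_\rho-y_\rho)^\top z$ is a subgradient of $\varphi$ at $\rho$. So for almost every $\rho$,
$$\rho\varphi'(\rho)=\rho(x_\rho-y_\rho)^\top z=\varphi(\rho)+\Delta_\theta(x_\rho)+\Delta_\theta(y_\rho).\tag{4}$$

The set $I=\{\rho\in[0,L]:\varepsilon/2<\varphi(\rho)\le\varepsilon\}$ is an interval, and $\int_I\varphi'\le\varepsilon/2$. Let $I'$ be the part of $I$ where $\Delta_\theta(x_\rho)$ or $\Delta_\theta(y_\rho)$ exceeds $8\ell\varepsilon$. By (4), $\varphi'\ge8\ell\varepsilon/L$ almost everywhere on $I'$. Hence $|I'|\le L/(16\ell)$, and $\mathbb P(\rho\in I'\mid z)\le1/(16\ell)$.

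If $\rho\in I\setminus I'$, both $x_\rho$ and $y_\rho$ are safe. Moreover, (1) gives
$$x_\rho^\top u+y_\rho^\top(-u)\ge\varphi(\rho)>\varepsilon/2.$$
So at least one of the perturbations $u$ and $-u$ yields an accepted proposal. They have the same law, so this event has probability at most $2q(\theta,\varepsilon,V)$. ∎

We now introduce the high-probability event. Let $V_j$ be the value of $V$ when $\hat\theta_j$ is computed, and set
$$Q_j=Q(\theta^\star,\varepsilon_j,V_j),\qquad\alpha=\frac1{128\ell},\qquad a_j=9\ell\varepsilon_j,\qquad\gamma_j=\sqrt{2m(a_j)}+\sqrt{2\ell}.$$

**Lemma 4.** With probability at least $1-\delta$, the following hold during the first $T$ rounds.

(E1) Whenever $\hat\theta_j$ is computed and $Q_j\le1/4$, we have $N_{\theta^\star,\varepsilon_j}(\hat\theta_j-\theta^\star)\le\alpha$.

(E2) Whenever stage $j$ ends, $q(\hat\theta_j,\varepsilon_j,V_{j+1})\le1/(32\ell)$.

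(E3) At every proposal of stage $j$, we have $x^\top V^{-1/2}\eta\le\gamma_j\|x\|_{V^{-1}}$ for all $x\in\mathcal X(a_j)$.

*Proof.* (E1) By Assumption 3, we may generate the stored rewards from an array $(U_{n,i})$ of independent uniform variables. The $i$-th reward of the $n$-th accepted arm is then a function of that arm and of $U_{n,i}$. Stage $i$ reads only the fold $b_i$. So the list of arms accepted before stage $j$ is a function of the draws $(\rho,\eta)$ and of the columns $i<j$ of the array.

Condition on these variables. Then $V_j$ and $Q_j$ are fixed, and the noises in $b_j$ are independent, centered and 1-subgaussian. Since $\psi(n)>1/2$ for $n>2/L$, the bound $Q_j\le1/4$ and (2) give
$$\mathbb P\big(N_{\theta^\star,\varepsilon_j}(V_j^{-1/2}\eta)>2/L\big)\le1/2 .$$
Lemma 2 bounds the error by $32\sqrt\ell/L=\alpha$, except with probability $2e^{-\ell}$.

(E2) The acceptance probability stays constant during a run of rejections. If it exceeds $1/(32\ell)$, the run reaches length $32\ell^2$ with probability at most $e^{-\ell}$. At most $T$ runs are started.

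(E3) Let $\Pi$ be the orthogonal projection onto $V^{-1/2}\operatorname{span}\mathcal X(a_j)$. Then $x^\top V^{-1/2}\eta\le\|x\|_{V^{-1}}\|\Pi\eta\|$ on $\mathcal X(a_j)$. By Markov's inequality and Proposition 1(ii), $\|\Pi\eta\|\le\sqrt{2d(a_j)}+\sqrt{2\ell}$ except with probability $e^{-\ell}$. This settles the case $m(a_j)=d(a_j)$. Otherwise, a union bound over the arms gives failure probability at most $|\mathcal X(a_j)|e^{-\gamma_j^2/2}\le e^{-\ell}$. There are at most $T$ proposals.

The total failure probability is at most $(2\ell+2+2T)e^{-\ell}\le\delta$. ∎

From now on we work on this event.

**Lemma 5.** Every arm pulled in stage $j<\ell$ has gap at most $a_j$. The final arm $\hat x_\ell$ has gap at most $1/T$.

*Proof.* We show by induction that, for every $j\le\ell$ that is reached,
$$Q_j\le\frac1{16}+\frac{3j}{16\ell}\le\frac14.\tag{5}$$
Since $D_{\theta^\star}(u)\le2\|u\|$ and $V_0=S^{-2}I$, Markov's inequality gives $Q_0\le LS\sqrt d/\varepsilon_0=1/16$.

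Suppose (5) holds for $j$. By (E1), Lemma 1 applies to $\hat\theta_j$ with $\varepsilon=\varepsilon_j$. If stage $j$ ends, then
$$\begin{aligned}
Q_{j+1}&\le Q(\hat\theta_j,\varepsilon_j/2,V_{j+1})+4\alpha&&\text{by Lemma 1(iii)}\\
&\le Q(\hat\theta_j,\varepsilon_j,V_{j+1})+4\alpha+\tfrac2{16\ell}&&\text{by Lemma 3 and (E2)}\\
&\le Q(\theta^\star,\varepsilon_j,V_{j+1})+8\alpha+\tfrac2{16\ell}&&\text{by Lemma 1(iii)}\\
&\le Q_j+\tfrac3{16\ell}&&\text{by (3).}
\end{aligned}$$
This proves (5).

Every arm pulled in stage $j$ satisfies $\Delta_{\hat\theta_j}(x)\le8\ell\varepsilon_j$. By Lemma 1(i), its gap is at most $(8\ell+\alpha)\varepsilon_j/(1-\alpha)\le a_j$. The final arm has estimated gap zero, so its true gap is at most $2\alpha\varepsilon_\ell=2^{10}S\sqrt{d\ell}\,2^{-\ell}\le1/T$. ∎

**Step 3 (Length of a stage).** Let $n_j$ be the number of proposals accepted in stage $j$ by round $T$. By Lemma 5, each of them lies in $\mathcal X(a_j)$. Usefulness and (E3) give
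$$\varepsilon_j/4<x^\top u\le L\gamma_j\|x\|_{V^{-1}}.$$
Apply Proposition 2 with $k=d(a_j)$. Since $\log(1+TS^2)\le\ell$,
$$n_j\le\ell\,d(a_j)\big(1+16L^2\gamma_j^2/\varepsilon_j^2\big).$$
Each acceptance takes $\ell$ rounds, and each run of rejections takes at most $32\ell^2$. So stage $j$ lasts at most
$$33\ell^2(n_j+1)\le C\ell^3d+C\ell^8\,\frac{d(a_j)(m(a_j)+\ell)}{a_j^2}$$
rounds. If round $t$ belongs to stage $j<\ell$, then $\Delta(x_t)\le a_j$ and
$$t\le C\ell^4d+C\ell^8\sum_{i\le j}\frac{d(a_i)(m(a_i)+\ell)}{a_i^2}.$$
The sum has at most $\ell$ terms, all with $a_i\ge\Delta(x_t)$, which gives (b). The sum is also at most $\frac43d(m+\ell)/a_j^2$, which gives (a). After the last stage the gap is at most $1/T$, and both claims hold there too. This proves Theorem 1. ∎

## 6 Extensions

**Regularized linear optimization.** Abeille and Lazaric also consider the objective $x^\top\theta^\star+c(x)$, with a known penalty $c$ and linear observations. Let $c$ be continuous on $\mathcal X$, and include it in the oracle, in $J$, in $\Delta_\theta$ and in the safety test $\Delta_{\hat\theta_j}(x)\le8\ell\varepsilon_j$. Identity (1) and the first identity in the proof of Lemma 1 are unchanged, and the proof uses nothing else about the objective. Theorem 1 therefore holds as stated, with constants that do not depend on $c$.

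**Convex arm sets.** If $\mathcal X$ is convex, a proposal can be moved toward the greedy arm until it is safe. Each stage can then start from fresh data, and neither folds nor a horizon are needed. Appendix B gives the algorithm and the proof.

**Theorem 2.** Suppose Assumptions 1–3 hold and $\mathcal X$ is convex. There is an algorithm with at most one oracle call per round such that, with probability at least $1-\delta$, for all $t\ge1$,
$$\Delta(x_t)\le C\,\frac{(d+S\sqrt d)\log(2dSt/\delta)}{\sqrt t}.$$

**Standard Thompson sampling.** Let $V_t=I+\sum_{s<t}x_sx_s^\top$, and let $\hat\theta_t$ be the regularized least-squares estimate from all earlier rounds. Consider
$$x_t=x^\star\big(\hat\theta_t+\beta\rho_tV_t^{-1/2}\eta_t\big),\qquad\beta\ge\sqrt{d\log(1+T)+2\log(2/\delta)}+S,\tag{6}$$
with independent draws $\rho_t\in[1,2]$ and $\eta_t$. This is the algorithm of Abeille and Lazaric with the confidence radius held constant, and the law of $\rho_t\eta_t$ satisfies their Definition 1.

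Individual pulls of (6) cannot all be good. On $\mathcal X=\{0,1\}$, the probability of pulling arm $1$ is positive and constant between two of its pulls. If the algorithm is left running, that arm is pulled infinitely often, whatever its gap. The average over the current perturbation, however, is controlled in every round. Write $\mathbb E_t$ for expectation given the history before round $t$.

**Theorem 3.** Under Assumptions 1–3, with probability at least $1-\delta$, algorithm (6) satisfies, for all $t\le T$,
$$\mathbb E_t\,\Delta(x_t)\le\begin{cases}C\beta^2\,d/\sqrt t&\text{if }\rho_t=1,\\[2pt] C\beta^2\sqrt{d/t}&\text{if }\rho_t\text{ has density }4(2-\rho)^3\text{ on }[1,2].\end{cases}$$

For bounded $S$ and the smallest allowed $\beta$, these bounds are $\widetilde O(d^2/\sqrt t)$ and $\widetilde O(d^{3/2}/\sqrt t)$. So with a random radius, the regret bound of Abeille and Lazaric holds term by term. The proof, in Appendix C, also covers martingale noise.

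## 7 Discussion

A linear optimization oracle is enough to make every pull minimax optimal up to logarithms, even when the near-optimal arms form a set over which one cannot optimize. Oversampling by $\sqrt d$ is not needed for this. The property of the perturbation that the proof exploits is the spread of its radius, which plays no role in the usual concentration and anti-concentration conditions.

Three limitations remain. First, Algorithm 1 needs $\log T$ in advance to set the number of folds. The guarantee of Liu et al. (2024) needs no horizon, and we match that feature only for convex sets. Second, the folds rely on Assumption 3, and we do not know whether Theorem 1 holds for martingale noise. Third, the constants and logarithmic factors of Algorithm 1 are too large for practical use.

It is also open whether the extra $\sqrt d$ for Gaussian perturbations in Theorem 3 is real. It enters the proof because the norm of a Gaussian vector has relative spread only $1/\sqrt d$.

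## Appendix A. Proof of Lemma 2

**The Gaussian case.** The function $G(z)=N(V^{-1/2}z)$ is a seminorm. Let $\sigma$ be its Lipschitz constant. There is a vector $v$ with $\|v\|=\sigma$ and $G(z)\ge|v^\top z|$ for all $z$. Since $\mathbb P(|\zeta|>2/3)>1/2$, the hypothesis forces $\sigma\le3\mu/2$. By Proposition 1(ii), $G(\eta)$ is stochastically dominated by $\mu+\sigma|\zeta|$. Hence
$$\mathbb Ee^{sG(\eta)}\le2e^{s\mu+s^2\sigma^2/2}\qquad(s\ge0).\tag{7}$$

**Comparison.** Let $\xi$ be centered and 1-subgaussian. For $c\ge0$,
$$\mathbb E(\xi-c)_+\le\int_c^\infty e^{-y^2/2}dy\le\sqrt{\pi/2}\,e^{-c^2/2}\le4\,\mathbb E[\zeta\mathbf 1\{\zeta\ge c\}]\le\mathbb E(5\zeta-c)_+ .$$
Applying this to $-\xi$, and using that both variables are centered, extends the outer inequality to $c<0$. Therefore $\mathbb Ef(\xi)\le\mathbb Ef(5\zeta)$ for every convex $f$ (Shaked and Shanthikumar, 2007, Sec. 3.A).

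Let $Y=N(V^{-1}\sum_iw_i\xi_i)/(5R)$. For $s\ge0$, $e^{sY}$ is convex in each $\xi_i$. Replacing the $\xi_i$ one at a time by independent variables $5R\zeta_i$ can thus only increase $\mathbb Ee^{sY}$. The Gaussian vector $V^{-1}\sum_iw_i\zeta_i$ has covariance at most $V^{-1}$, so Proposition 1(i) gives $\mathbb Ee^{sY}\le\mathbb Ee^{sG(\eta)}$. By (7) and the Chernoff bound, $Y\le\mu+\sigma\sqrt{2\ell}$ except with probability $2e^{-\ell}$.

**Conclusion.** We have $\hat\theta-\theta^\star=V^{-1}\sum_iw_i\xi_i-S^{-2}V^{-1}\theta^\star$. The seminorm of the last term is at most $\sigma S^{-2}\|V^{-1/2}\theta^\star\|\le\sigma$. So, for $\ell\ge2$,
$$N(\hat\theta-\theta^\star)\le5R\big(\mu+\sigma\sqrt{2\ell}\big)+\sigma\le16R\mu\sqrt\ell.\qquad∎$$

## Appendix B. Proof of Theorem 2

**The algorithm.** Let $C_1$ be a large universal constant. For $j\ge0$ set
$$\varepsilon_j=16S2^{-j},\quad\ell_j=j+\log(100dS/\delta),\quad L_j=2^{10}\sqrt{\ell_j},\quad n_j=\big\lceil C_1d\ell_j(1+d\ell_j/\varepsilon_j^2)\big\rceil .$$
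Start from $\hat\theta_0=0$. In stage $j$, compute and pull $\hat x=x^\star(\hat\theta_j)$, and reset $V=S^{-2}I$ and $b=0$. Then repeat the following $n_j$ times.

1. Draw $u=L_jV^{-1/2}\eta$ and compute $x=x^\star(\hat\theta_j+u)$.
2. Set $w=\varepsilon_j(x-\hat x)/(\Delta_{\hat\theta_j}(x)+\varepsilon_j)$. By convexity, $\hat x+w\in\mathcal X$.
3. Pull $\hat x+w$ and then $\hat x$, with rewards $r$ and $r'$. Add $ww^\top$ to $V$ and $(r-r')w$ to $b$.

At the end of the stage, set $\hat\theta_{j+1}=V^{-1}b$.

**The invariant.** We claim that $N_{\theta^\star,\varepsilon_j}(\hat\theta_j-\theta^\star)\le1/8$ for all $j$. For $j=0$ the left side is at most $2S/\varepsilon_0=1/8$. Assume the claim for $j$, and drop the index $j$ from $\varepsilon,\ell,L,n$.

Let $E_i$ be the event that $w^\top u>\varepsilon/2$ and $\|\eta\|\le3\sqrt d$ at the $i$-th repetition. On $E_i$ we have $\|w\|_{V^{-1}}>\varepsilon/(6L\sqrt d)$. By Proposition 2, the number of these events is at most
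$$d(1+36dL^2/\varepsilon^2)\log(1+4nS^2).$$
Since $\log(1+4nS^2)\le C(\ell+\log C_1)$, this number is at most $n/16-\ell$ when $C_1$ is large enough. By Proposition 3, except with probability $e^{-\ell}$, some $E_i$ has conditional probability at most $1/8$. At that repetition, $\mathbb P(w^\top u>\varepsilon/2)\le1/8+1/9<1/4$.

By (1), with $y=x^\star(\hat\theta_j-u)$,
$$D_{\hat\theta_j}(u)=\big[(x-\hat x)^\top u-\Delta_{\hat\theta_j}(x)\big]+\big[(y-\hat x)^\top(-u)-\Delta_{\hat\theta_j}(y)\big].$$
If the first bracket exceeds $\varepsilon/2$, then $w^\top u>\varepsilon/2$. The two brackets have the same law, so $\mathbb P(D_{\hat\theta_j}(u)>\varepsilon)\le1/2$ at that repetition. By Proposition 1(i), this persists for the final $V$ of the stage:
$$\mathbb P\big(N_{\hat\theta_j,\varepsilon}(V^{-1/2}\eta)>1/L\big)\le1/2 .$$

The arms of the stage do not depend on its rewards, so Lemma 2 applies with $R=\sqrt2$. Together with Lemma 1(ii), it gives, except with probability $2e^{-\ell}$,
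$$N_{\theta^\star,\varepsilon/2}(\hat\theta_{j+1}-\theta^\star)\le2N_{\theta^\star,\varepsilon}(\hat\theta_{j+1}-\theta^\star)\le3N_{\hat\theta_j,\varepsilon}(\hat\theta_{j+1}-\theta^\star)\le\frac{48\sqrt{2\ell}}L\le\frac18 .$$
The total failure probability is at most $\sum_j3e^{-\ell_j}\le\delta$.

**Conclusion.** An arm pulled in stage $j$ has estimated gap at most $\varepsilon_j$. By Lemma 1(i), its true gap is at most $2\varepsilon_j$.

Let round $t$ lie in stage $j$, and put $\iota=\log(2dSt/\delta)$. If $j\ge1$, then $t\ge n_{j-1}\ge\varepsilon_{j-1}^{-2}$. So $\ell_j\le C\iota$ in all cases, and
$$t\le\sum_{i\le j}(2n_i+1)\le Cd\iota^2+Cd^2\iota^2/\varepsilon_j^2 .$$
If the second term is the larger one, then $\varepsilon_j\le Cd\iota/\sqrt t$. Otherwise $\Delta(x_t)\le2S\le CS\iota\sqrt{d/t}$. ∎

## Appendix C. Proof of Theorem 3

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta/2$ we have $\|\hat\theta_t-\theta^\star\|_{V_t}\le\beta$ for all $t\le T$. By Propositions 2 and 3, with probability at least $1-\delta/2$,
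$$\sum_{s\le T}\mathbb E_s\|x_s\|_{V_s^{-1}}^2\le4d\log(1+T)+2\log(2/\delta)\le4\beta^2.\tag{8}$$
We work on both events.

Put $A_t=\beta V_t^{-1/2}$. The sampled parameter is $\theta^\star+A_tz$, where $z=w+\rho\eta$ and $w=A_t^{-1}(\hat\theta_t-\theta^\star)$ has norm at most one. Let $\mathbb E^w$ denote expectation over $(\rho,z)$ under this law, and $\mathbb E^0$ the same with $w$ replaced by $0$. The likelihood ratio between the two laws is
$$\Lambda=\exp\big(w^\top z/\rho^2-\|w\|^2/(2\rho^2)\big).$$
Since $\|w\|\le1\le\rho$, every fixed moment of $\Lambda$ and of $\Lambda^{-1}$ given $\rho$ is bounded by a constant, under either law. Define
$$\Psi_t=\big(\mathbb E^0D_{\theta^\star}(A_tz)^{3/2}\big)^{2/3}.$$
By Proposition 1(i), $\Psi_t$ is nonincreasing in $t$.

**The sensitivity decays.** Let $G(z)=\|x^\star(\theta^\star+A_tz)\|_{V_t^{-1}}$. By (1), $D_{\theta^\star}(A_tz)\le\beta\|z\|(G(z)+G(-z))$. Symmetry and Hölder's inequality give
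$$\begin{aligned}
\Psi_t&\le2\beta\big(\mathbb E^w[G^{3/2}\|z\|^{3/2}\Lambda^{-1}]\big)^{2/3}\\
&\le2\beta\big(\mathbb E^wG^2\big)^{1/2}\big(\mathbb E^w[\|z\|^6\Lambda^{-4}]\big)^{1/6}\le C\beta\sqrt d\,\big(\mathbb E_t\|x_t\|^2_{V_t^{-1}}\big)^{1/2}.
\end{aligned}$$
By monotonicity and (8), $t\Psi_t^2\le\sum_{s\le t}\Psi_s^2\le C\beta^4d$. Hence
$$\Psi_t\le C\beta^2\sqrt{d/t}.\tag{9}$$

**The sensitivity controls the gap.** Let $f(z)=J(\theta^\star+A_tz)-J(\theta^\star)-x^\star(\theta^\star)^\top A_tz$. This function is Lipschitz, and
$$0\le f(z)\le f(z)+f(-z)=D_{\theta^\star}(A_tz).$$
Since $\nabla J=x^\star(\cdot)$ almost everywhere (Abeille and Lazaric, 2017, Lemma 2), we have almost surely
$$\Delta(x_t)=z^\top\nabla f(z)-f(z)\le z^\top\nabla f(z).$$
In each case below we find $W\ge0$ with $\mathbb E^w[z^\top\nabla f]\le\mathbb E^w[fW]$. Hölder's inequality then gives
$$\mathbb E_t\Delta(x_t)\le\mathbb E^0[fW\Lambda]\le\Psi_t\big(\mathbb E^0[W^3\Lambda^3]\big)^{1/3}.\tag{10}$$

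If $\rho=1$, Gaussian integration by parts allows $W=|z^\top(z-w)-d|$. Under $\mathbb E^0$, the $L^6$ norm of $\|z\|^2-d$ is at most $C\sqrt d$. So the last factor in (10) is at most $C\sqrt d$.

If $\rho$ has density $p(\rho)=4(2-\rho)^3$, write $z^\top\nabla f=w^\top\nabla f+\rho\,\partial_\rho f(w+\rho\eta)$. Integration by parts in $\eta$ gives $\mathbb E^w[w^\top\nabla f]=\mathbb E^w[f\,w^\top(z-w)/\rho^2]$. Integration by parts in $\rho$, using $f\ge0$ and $p(2)=0$, gives
$$\int_1^2\rho\,p\,\partial_\rho f\,d\rho\le\int_1^2\rho\,(-p')f\,d\rho\le\int_1^2\frac6{2-\rho}\,f\,p\,d\rho .$$
So we may take $W=|w^\top(z-w)|/\rho^2+6/(2-\rho)$. Since $\mathbb E(2-\rho)^{-3}=4$, the last factor in (10) is at most $C$.

Combining (9) and (10) proves both bounds. ∎
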